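\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\mE{\mathbb{E}}
\def\mR{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\B{\mathcal{B}}
\def\W{\mathcal{W}}
\def\cS{\mathcal{S}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\fold}{fold}

\title{\bf Fixed Loadings Nearly Match Observation-Wise Low-Rank Approximation of Gaussian Matrices and Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix and tensor data can be compressed by giving each observation its own best low-rank approximation, or by a factor model whose loadings are shared by all observations. We prove that for Gaussian data of any order, mean and covariance, the second way loses almost nothing if it is given a few more factors. In the rank-decomposition-based factor model (RaDFaM) and its tensor extension, $O(r\log(2/\eps))$ fixed loading vectors achieve $1+\eps$ times the mean squared error of the best observation-wise approximation of Tucker rank $r$. Under a fourth-moment condition with constant $\kappa$ in place of Gaussianity, the number is $O(\kappa r/\eps)$. Both orders are optimal, and neither involves the dimensions. Under the same conditions, for tensors of order $D$ and with $r\cdot\mathrm{poly}(D,\kappa,1/\eps)$ loading vectors, this accuracy is reached by a much smaller model: a Tucker factor model plus one extra term per mode. The loadings come from a capped variant of PCA. Up to an additive tolerance, it runs in polynomial time and satisfies an oracle inequality for arbitrary data. For independent centered Gaussian observations, we also show that the smaller model can be learned from a sample whose size depends on neither the dimensions nor the covariance.
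\end{abstract}

\section{Introduction}

Collections of matrices and tensors, such as medical scans or panels of economic indicators, are usually compressed in one of two ways. One can compute a separate low-rank approximation of every observation. One can also fit a factor model, so that compression is a fixed linear map. The first way looks far more flexible, and the second is normally justified by assuming that the model holds. This paper shows that for Gaussian data, and more generally under a fourth-moment condition, that assumption is unnecessary. If the observations are close to low rank, then a factor model of a specific form is nearly as close to them.

\subsection{Rank-Decomposition-Based Factor Models}

\citet{ZLGYW} write a random matrix as $X=\sum_iU_{1,i}U_{2,i}^\top$ and postulate a vector factor model $U_{d,i}=R_dA_{d,i}+\xi_{d,i}$ for each vector in the decomposition. Multiplying out gives their RaDFaM,
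\begin{equation}\label{eq:rad}
X=R_1ZR_2^\top+R_1F_2^\top+F_1R_2^\top+e ,
\end{equation}
with fixed loading matrices $R_1,R_2$, random factors $Z,F_1,F_2$ and noise $e$. Their estimator, sPCA, takes the leading eigenvectors of the sample averages of $XX^\top$ and $X^\top X$. They show that with these loadings RaDFaM reconstructs at least as well as their bilinear and additive fits. They close by proposing the tensor model
\begin{equation}\label{eq:cp}
\X=\sum_i(R_1A_{1,i}+\xi_{1,i})\circ\cdots\circ(R_DA_{D,i}+\xi_{D,i})\in\mR^{p_1\times\cdots\times p_D}.
\end{equation}

This derivation raises two questions. Is the form (\ref{eq:rad}) an extra assumption, or does low rank force it? And which of the $2^D$ kinds of terms in (\ref{eq:cp}) does a tensor factor model need?

\subsection{Tensor Subspaces and Dimension Reduction}

We write $\|\cdot\|$ for the Frobenius norm, $\X_{(d)}$ for the mode-$d$ unfolding, $\fold_d$ for its inverse and $\times_d$ for the mode-$d$ product. All projections are orthogonal, and $P^\perp=I-P$. The letter $C$ denotes a universal constant unless stated otherwise. Let $\X$ be a random tensor of order $D\ge2$ with $\mE\|\X\|^2<\infty$. Our benchmark is
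\[
\tau_r=\tau_r(\X)=\mE\min\big\{\|\X-\cS\|^2:\ \rank\cS_{(d)}\le r\text{ for all }d\big\},
\]
the error of the best Tucker approximation of each observation. For matrices it is the error of the truncated SVD. It is at most the error of the best approximation of CP rank $r$. For $D\ge3$ the inner minimization is NP-hard even when $r=1$ \citep{HL}.

A factor model is a fixed subspace $\mathbb S$ of tensors, and its error is $\Delta(\mathbb S)=\mE\dist^2(\X,\mathbb S)$. Let $R_d$ have $k_d$ orthonormal columns and put $P_d=R_dR_d^\top$. We consider two models.

The \emph{full model} is $\{\cS:\cS\times_1P_1^\perp\cdots\times_DP_D^\perp=0\}$. It contains every term of (\ref{eq:cp}) except $\xi_{1,i}\circ\cdots\circ\xi_{D,i}$. For $D=2$ it is the signal space of (\ref{eq:rad}).

The \emph{first-order model} has only terms with at most one idiosyncratic mode. It consists of the tensors
\begin{equation}\label{eq:first}
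\cS=\mathcal Z\times_1R_1\cdots\times_DR_D+\sum_{d=1}^D\fold_d\big(F_dH_d^\top\big),
\end{equation}
where $\mathcal Z$ and $F_d$ are free, and $H_d$ is a fixed matrix with orthonormal columns in $\bigotimes_{j\ne d}\mathrm{span}(R_j)$. We say that it has \emph{size} $(k,s)$ if each $R_d$ has at most $k$ columns and each $H_d$ at most $s$. Its dimension is then at most $k^D+s\sum_dp_d$, which has the form of the parameter count of one Tucker tensor. The mode-$d$ fibers of (\ref{eq:first}) lie in $\mathrm{span}(R_d,F_d)$, so
\begin{equation}\label{eq:converse}
\Delta(\mathbb S)\ge\tau_{k+s}\qquad\text{for every first-order model of size }(k,s).
\end{equation}

Our main theorems reverse this inequality under the Gaussian or fourth-moment assumption of Section~\ref{sec:ass}. Theorem~\ref{thm:full} determines the optimal order of the number of loadings with which the full model attains $(1+\eps)\tau_r$. Theorem~\ref{thm:first} shows that the first-order model attains it too, with a size proportional to $r$ and free of the dimensions. Thus the form (\ref{eq:rad}) is forced, and the terms of (\ref{eq:cp}) with two or more idiosyncratic vectors are not needed.

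\subsection{Flat Covariance Structure}\label{sec:flat}

The basic object is a three-mode array $\Y\in\mR^{p_1\times p_2\times q}$, where $q=1$ is the matrix case. Write $(G_1,G_2)\Y=\Y\times_1G_1\times_2G_2$ and $\rho_d(\Y)=\mE\,\Y_{(d)}\Y_{(d)}^\top$. We call $\Y$ \emph{$\lambda$-flat} if $\rho_1(\Y)\preceq\lambda I$ and $\rho_2(\Y)\preceq\lambda I$. A \emph{mode-wise contraction} multiplies each mode by a matrix of operator norm at most one.

Two facts drive the proofs. A mode-wise contraction cannot increase the distance to low rank. And under our assumptions a $\lambda$-flat array with $\mE\|\Y\|^2\gg r\lambda$ is far from rank $r$. We therefore look for a contraction that flattens the data while altering only a few directions. Those directions are the loadings.

For tensors the second fact is not a matrix statement, because an unfolding of a flat array can have rank one: take $g\circ I_p$ with $g$ standard Gaussian. The key step (Lemma~\ref{lem:split}) is that this cannot happen in two modes at once. Every flat array is the sum of two parts, one with a flat first unfolding and one with a flat second unfolding.

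\subsection{Related Work and Organization}

Work on matrix and tensor factor models assumes the model and studies its estimation. This includes the bilinear and Tucker models \citep{WLC,CF,CYZ} and models with additive row and column terms \citep{YGHHG,TYZ,CHLX,LLC}. For vectors, \citet{CR} and \citet{FL} derived a factor structure from spectral conditions. Our results play a similar role for matrices and tensors, with a condition on the ranks of single observations.

The case $\tau_r=0$ for Gaussian matrices is classical. A linear space of matrices of rank at most $r$ lies in the signal space of (\ref{eq:rad}) with $k_1=k_2=r$ \citep{Fla,FR}. Row-plus-column decompositions of random matrix series also appear in the noncommutative Khintchine inequalities \citep{LPP,PR,Cad}. Those hold up to constants and involve the leading singular values, which $\tau_r$ does not control. For matrices and up to constant factors, Theorem~\ref{thm:full} is a rank analogue of them, and we do not claim that form as our contribution. The contributions are the factor $1+\eps$ with the optimal number of loadings, the theorems for tensors, the oracle inequality and the sample size bound.

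We borrow several ideas. The inner loop of our algorithm is operator scaling \citep{Gur} in the capped form that \citet{FSG} used to find exact shrunk subspaces. Combining two neighboring Lagrangian solutions is standard in approximation algorithms \citep{JV}, and our greedy step is analyzed as in \citet{NWF}. Lemmas~\ref{lem:split} and~\ref{lem:two} are forms of the monogamy of entanglement; compare \citet{LKH}. The normalization in Lemma~\ref{lem:two} adapts those of \citet{Bar} and \citet{For}. Lemma~\ref{lem:stein} is a two-sided relative of the Gaussian range finder \citep{HMT}.

Section~2 constructs the estimators and compares reconstruction errors for arbitrary data. Section~3 states the assumptions and main theorems. Section~4 gives examples, and Section~5 concludes. The proofs are in the appendices.

\section{Estimation for Tensor-Valued Observations}

This section uses only second moments. It applies to a population, or to observations $\X_1,\dots,\X_T$ with $\mE$ read as the sample average.

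\subsection{Capped PCA for Loading Matrices}

Let $\Y$ be a three-mode array with slices $Y_1,\dots,Y_q\in\mR^{p_1\times p_2}$, and let $v=\mE\|\Y\|^2$. For a pair of projections, define the residual and the loss by
\[
\W=(P_1^\perp,P_2^\perp)\Y,\qquad L(P_1,P_2)=\mE\|\W\|^2 .
\]
We call the pair \emph{$h$-certified} if there are $\lambda\ge0$ and a mode-wise contraction $\B$ of $\Y$ such that
\begin{equation}\label{eq:cert}
\B\text{ and }\W\text{ are $\lambda$-flat},\qquad \mE\|\B\|^2\ge L(P_1,P_2)+h\lambda .
\end{equation}
A pair with zero loss is certified by $\lambda=0$ and $\B=0$.

To find a certified pair, put
\[
\Phi_1(Q)=\mE\sum_mY_mQY_m^\top,\qquad\Phi_2(Q)=\mE\sum_mY_m^\top QY_m .
\]
The sPCA estimator diagonalizes $\Phi_1(I)$ and $\Phi_2(I)$, so a strong factor in one mode can hide the loadings of the other. Algorithm~\ref{alg} first damps the strong directions. It uses the function $w_\mu(x)=\mu/\max(x,\mu)$, applied to symmetric matrices through their eigenvalues.

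\begin{algorithm}[ht]
\caption{Capped PCA}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: an integer $h\ge1$ and a tolerance $\zeta\ge0$. Set $K=16h$ and $\mu=v$.
\State Start from $Q_2=I$. Compute $Q_1=w_\mu(\Phi_1(Q_2))$ and $Q_2'=w_\mu(\Phi_2(Q_1))$. Unless $\frac12Q_2\preceq Q_2'\preceq2Q_2$, replace $Q_2$ by $Q_2'$ and compute them again.
\State Let $P_1^\mu$ and $P_2^\mu$ project onto the ranges of $I-Q_1$ and $I-Q_2'$. Let $n_\mu$ be the larger of their ranks.
\State If $n_\mu\le K$, \textbf{output} this pair when its loss is at most $\zeta$. When the loss is larger, halve $\mu$ and return to line 2.
\State If $n_\mu>K$, start from $(P_1^{2\mu},P_2^{2\mu})$ and do the following $2K$ times. Find the largest eigenvalue of $\rho_1(\W)$ and $\rho_2(\W)$ for the current residual $\W$. If it is positive, add its eigenvector to the range of the corresponding projection. \textbf{Output} the final pair.
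\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
For $0<\zeta<v$, Algorithm~\ref{alg} stops after $O\{h+p_1\log^2(4p_1v/\zeta)\}$ eigendecompositions and evaluations of $\Phi_1,\Phi_2$. Its output has ranks at most $48h$, and either is $h$-certified or has loss at most $\zeta$. Moreover, an $h$-certified pair with ranks at most $48h$ always exists.
\end{proposition}

\subsection{Least Squares Estimators for Factors}\label{sec:assemble}

A tensor $\X$ of order $D$ has $N=D(D+1)/2$ \emph{views} as a three-mode array. For $d<f$, view $(d,f)$ has modes $d$ and $f$ first and merges the rest into the third mode. View $d$ is the matrix $\X_{(d)}$.

Given a pair of projections in every view, we \emph{assemble} a first-order model as follows. Let $R_d$ be an orthonormal basis for the sum of the ranges of the $D$ projections that are attached to mode $d$, one from view $d$ and one from each pair view involving $d$. Put $P_{-d}=\bigotimes_{j\ne d}P_j$. Let $H_d$ be an orthonormal basis for the image under $P_{-d}$ of the range of the second projection in view $d$. If all the given ranks are at most $n$, this model has size $(Dn,n)$.

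The model is the orthogonal sum of $\bigotimes_d\mathrm{span}(R_d)$ and the spaces $\mathrm{span}(R_d)^\perp\otimes\mathrm{span}(H_d)$. Hence the least squares fit $\widehat\cS$ is (\ref{eq:first}) with
\[
\widehat{\mathcal Z}=\X\times_1R_1^\top\cdots\times_DR_D^\top,\qquad \widehat F_d=P_d^\perp\X_{(d)}H_d .
\]

\subsection{Reconstruction Error Comparison}

Let $\Delta_k$ be the smallest error of any first-order model of size $(k,k)$. The next result needs no distributional assumption.

\begin{proposition}\label{prop:oracle}
(i) An $h$-certified pair satisfies $L(P_1,P_2)\le L(\Pi_1,\Pi_2)$ for all projections with $\rank\Pi_1+\rank\Pi_2\le h$.

(ii) If $0<\eps\le1$ and $h\ge4Nk/\eps$, the first-order model assembled from $h$-certified pairs has error at most $(1+\eps)\Delta_k$.
\end{proposition}

For matrices, part (i) says that a certified pair with at most $48(k_1+k_2)$ factors per mode reconstructs at least as well as the globally optimal RaDFaM with $(k_1,k_2)$ factors. Section~4 shows that sPCA has no such guarantee.

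We state our upper bounds for certified pairs. If the outputs of Algorithm~\ref{alg} are used instead, the upper bounds in Proposition~\ref{prop:oracle} and Theorems~\ref{thm:full} and~\ref{thm:first} hold with $N\zeta$ added. For a sample, the cost is then polynomial in the size of the data, $h$ and $\log(v/\zeta)$, counting an eigendecomposition as a polynomial-time operation.

\section{Theoretical Properties}

\subsection{Assumptions}\label{sec:ass}

Let $x=\vect(\X)$ and $\Sigma=\mE xx^\top$. Each upper bound uses one of two assumptions.

\medskip\noindent
\textbf{Assumption 1.} \textit{Quadratic forms: $\mE\|x\|^4<\infty$, and for some $\kappa\ge2$ and every symmetric matrix $A$,}
\[
\var(x^\top Ax)\le\kappa\tr(A\Sigma A\Sigma).
\]

\noindent
\textbf{Assumption 2.} \textit{Gaussianity: $x$ is Gaussian, with any mean and any covariance.}
\medskip

Both assumptions are preserved by linear maps. Suppose that $x$ is an affine function of independent centered variables with unit variances and fourth moments at most $\mu_4$. Expanding the quadratic form shows that Assumption~1 holds with $\kappa=2\max(2,\mu_4)$. This covers the marginal law of every linear time series with such innovations. We assume no separability, eigengap or factor strength.

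\subsection{Approximation and Learning Properties}

Throughout, $r\ge1$ and $0<\eps\le1$. We begin with the full model.

\begin{theorem}\label{thm:full}
Suppose that Assumption~1 holds and $h\ge12\kappa r/\eps$, or that Assumption~2 holds and $h\ge Cr\log(2/\eps)$. Then, in any view, every $h$-certified pair has loss at most $(1+\eps)\tau_r$. In particular, some full model with $k_1+\dots+k_D\le96h$ has error at most $(1+\eps)\tau_r$, and its loadings can be placed in any two prescribed modes.
\end{theorem}

The number of loadings depends on neither the dimensions nor the order. For $D\ge3$, however, the full model is a large subspace. The next theorem replaces it by the first-order model.

\begin{theorem}\label{thm:first}
Suppose that Assumption~1 holds and $h\ge C\kappa D^4r/\eps^2$, or that Assumption~2 holds and $h\ge CD^2r\eps^{-1}\log(D/\eps)$. Let $\mathbb S$ be assembled from $h$-certified pairs with ranks at most $48h$. Then $\mathbb S$ has size $(48Dh,48h)$, and
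\[
\tau_{48(D+1)h}\ \le\ \Delta(\mathbb S)\ \le\ (1+\eps)\,\tau_r .
\]
\end{theorem}

Under either assumption, therefore, being close to low Tucker rank and being close to a small first-order factor model are equivalent, up to these changes in rank. Since $\Delta$ depends only on $\Sigma$, we also obtain a criterion for arbitrary data.

\begin{corollary}\label{cor}
Let $\X$ be any square-integrable tensor, and let $\mathcal G$ be the centered Gaussian tensor with covariance $\Sigma$. Then $\tau_{2k}(\mathcal G)\le\Delta_k$ for every $k$, and $\Delta_k\le2\tau_r(\mathcal G)$ for $k\ge CD^3r\log D$.
\end{corollary}

For a sample, $\mathcal G=T^{-1/2}\sum_tg_t\X_t$ with independent standard normal $g_t$. So a data set has a good first-order factor model exactly when its random linear combinations are close to low rank, again up to the stated changes in rank and error.

Both orders in Theorem~\ref{thm:full} are optimal.

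\begin{theorem}\label{thm:lower}
There are universal constants $c,\eps_0>0$ such that the following holds for all $D\ge2$, $r\ge1$, $\kappa\ge2$ and $\eps\le\eps_0$. For some centered Gaussian tensor, every full model with error at most $(1+\eps)\tau_r$ has $\sum_dk_d\ge cr\log(1/\eps)$. For some tensor satisfying Assumption~1, every such model has $\sum_dk_d\ge c\kappa r/\eps$.
\end{theorem}

We finally turn to the error on new observations. The signal may be arbitrarily large compared with $\tau_r$, so perturbation bounds proportional to $\mE\|\X\|^2$ do not help. Our estimator removes the large part using just two observations, and then applies ordinary PCA to the residuals of the others.

\begin{theorem}\label{thm:learn}
Let $\X_1,\dots,\X_T$ be independent copies of a centered Gaussian tensor $\X$, and let $0<\delta<1$. There is a constant $C'$, depending only on $D$ and $\delta$, with the following property. Put $K=\lceil C'r\eps^{-1}\log(2/\eps)\rceil$ and suppose that $T\ge C'K^2$. Then there is an estimator $\widehat{\mathbb S}$, which does not use the covariance and is a first-order model of size $(2DK,2K)$, such that
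\[
\mathbb P\big\{\Delta(\widehat{\mathbb S})\le(1+\eps)\tau_r\big\}\ge1-\delta .
\]
Here $\Delta$ is computed under the law of $\X$.
\end{theorem}

\section{Examples}

\textbf{\textit{sPCA and the bilinear model can fail.}}
Let $u$ be the first coordinate vector of $\mR^p$. Let $y,z$ be independent standard Gaussian vectors in $u^\perp$, and put $X=uz^\top+\sqrt p\,yu^\top$. This is a noiseless RaDFaM with $k_1=k_2=1$, and
\[
\mE XX^\top=(p-1)uu^\top+p(I-uu^\top),\qquad \mE X^\top X=p(p-1)uu^\top+(I-uu^\top).
\]
With any number $1\le k<p$ of factors per mode, population sPCA misses $u$ among the row loadings and has error $p-k$. Every bilinear fit $P_1XP_2$ has error at least $p-1-k$, as the first row of $X$ shows. By Proposition~\ref{prop:oracle}, a $2$-certified pair has error zero. The two factors here have very different strengths, a case that the asymptotic theory of \citet{ZLGYW} excludes.

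\medskip\noindent
\textbf{\textit{Some distributional assumption is necessary.}}
Let $X=yz^\top$ with independent standard Gaussian $y,z\in\mR^p$. Then $\tau_1=0$, but every RaDFaM has error $(p-k_1)(p-k_2)$. So low rank alone does not force a factor model. In particular, (\ref{eq:cp}) with few terms need not satisfy Assumption~1 with a dimension-free $\kappa$.

\medskip\noindent
\textbf{\textit{One low-rank unfolding is not enough.}}
The Gaussian tensor $g\circ I_p\in\mR^{p\times p\times p}$ has a first unfolding of rank one. Every full model has error
\[
(p-k_1)\tr(P_2^\perp P_3^\perp)\ge(p-k_1)(p-k_2-k_3).
\]
Hence Tucker rank cannot be replaced by slice rank in Theorem~\ref{thm:full}.

\section{Discussion and Future Work}

Our theorems concern reconstruction. They do not assert that the loadings are unique or that the residual is uncorrelated with the factors. Those properties require the structural assumptions of the factor model literature.

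Two gaps remain. For the first-order model with $D\ge3$, the dependence on $\eps$ in Theorem~\ref{thm:first} does not match the lower bounds of Theorem~\ref{thm:lower}, and we do not know the optimal order. Theorem~\ref{thm:learn} is limited to independent centered Gaussian observations, and we make no claim about the running time of its estimator. An extension to non-Gaussian or dependent sequences would be useful.

\appendix
\section*{Appendices}

We use the following elementary facts about three-mode arrays.

\smallskip\noindent
(F1) A mode-wise contraction of a $\lambda$-flat array is $\lambda$-flat.

\smallskip\noindent
(F2) Since $\Pi_1^\perp\otimes\Pi_2^\perp\succeq I-\Pi_1\otimes I-I\otimes\Pi_2$, projections $\Pi_1,\Pi_2$ satisfy
\[
\mE\|(\Pi_1^\perp,\Pi_2^\perp)\Y\|^2\ge\mE\|\Y\|^2-\tr\{\Pi_1\rho_1(\Y)\}-\tr\{\Pi_2\rho_2(\Y)\}.
\]

\noindent
(F3) Let $\mathbb M_r$ be the set of arrays whose first two unfoldings have rank at most $r$. Put
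\[
\gamma_r(\Y)=\max_{\rank\Pi_1,\,\rank\Pi_2\le r}\|(\Pi_1,\Pi_2)\Y\|^2=\max_{\cS\in\mathbb M_r,\ \|\cS\|\le1}\langle\Y,\cS\rangle^2 .
\]
Then $\dist^2(\Y,\mathbb M_r)=\|\Y\|^2-\gamma_r(\Y)$. Mode-wise maps and their adjoints preserve $\mathbb M_r$, so a mode-wise contraction increases neither $\gamma_r$ nor the distance to $\mathbb M_r$. A tensor of Tucker rank at most $r$ lies in $\mathbb M_r$ in every view.

\section{Proof of Proposition \ref{prop:alg}}

\emph{Step 1: the inner loop stops.}
For $\Phi\succeq0$ and $0\prec Q\preceq I$, put $j(Q)=\tr(Q\Phi)/\mu-\log\det Q$. Let $Q'=w_\mu(\Phi)$, and let $M$ be the positive part of $I-\Phi/\mu$. Then $\Phi/\mu=Q'^{-1}-M$ and $Q'M=M$. If $t_i$ are the eigenvalues of $Q'^{-1}Q$, it follows that
\begin{equation}\label{eq:descent}
j(Q)-j(Q')=\tr\{(I-Q)M\}+\sum_i(t_i-1-\log t_i)\ \ge\ \sum_i(t_i-1-\log t_i).
\end{equation}
In particular, $Q'$ is the unique minimizer of $j$.

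Line 2 is therefore alternating minimization of the nonnegative function
\[
J(Q_1,Q_2)=\tr\{Q_1\Phi_1(Q_2)\}/\mu-\log\det Q_1-\log\det Q_2,\qquad 0\prec Q_d\preceq I .
\]
After the first update, $J\le J\{(\mu/v)I,I\}=1+p_1\log(v/\mu)$. In a round that does not stop, some $t_i$ for the update of $Q_2$ lies outside $[1/2,2]$. Then $J$ falls by more than $1/6$. So there are at most $7+6p_1\log(v/\mu)$ rounds.

\smallskip\noindent
\emph{Step 2: what one level gives.}
At the end of line 2 put $\B^\mu=(Q_1^{1/2},Q_2'^{1/2})\Y$ and $m_\mu=\mE\|\B^\mu\|^2$. Let $L_\mu$ be the loss of $(P_1^\mu,P_2^\mu)$. With minima taken eigenvalue by eigenvalue,
\[
\rho_2(\B^\mu)=\min\{\Phi_2(Q_1),\mu\},\qquad
\tfrac12\min\{\Phi_1(Q_2),\mu\}\preceq\rho_1(\B^\mu)\preceq2\min\{\Phi_1(Q_2),\mu\}.
\]
Thus $\B^\mu$ is $2\mu$-flat, and $\tr\{P_d^\mu\rho_d(\B^\mu)\}\ge\frac\mu2\rank P_d^\mu$ for $d=1,2$. The matrices $Q_1$ and $Q_2'$ are the identity on the kernels of $P_1^\mu$ and $P_2^\mu$. So the residual equals $(P_1^{\mu\perp},P_2^{\mu\perp})\B^\mu$. It is $2\mu$-flat, and
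\begin{equation}\label{eq:level}
L_\mu\le m_\mu-\mu n_\mu/2,\qquad L_\mu\le2\mu p_1 .
\end{equation}
At the first level $n_v=0$, so line 5 is well defined. A later level $\mu$ is visited only if $\zeta<L_{2\mu}\le4\mu p_1$. Together with Step 1, this gives the operation count.

\smallskip\noindent
\emph{Step 3: the greedy phase.}
Suppose that line 5 is reached at level $\mu$, and write $n=n_\mu>K$. Let $(P_1,P_2)$ be the current pair and $L$ its loss. Let $\sigma$ be the eigenvalue found in line 5, so that the next step lowers the loss by exactly $\sigma$.

Let $\Pi_d$ project onto $P_d^\perp\,\mathrm{range}(P_d^\mu)$. It has rank at most $n$, and the range of $P_d+\Pi_d$ contains that of $P_d^\mu$. Applying (F2) to the current residual gives
\[
L_\mu\ge L(P_1+\Pi_1,P_2+\Pi_2)\ge L-2n\sigma .
\]
Each step therefore multiplies $(L-L_\mu)_+$ by at most $1-1/(2n)$. Put $\theta=K/(2n)$. Since $\{1-1/(2n)\}^{2K}\le e^{-K/n}\le1-\theta$, the final loss satisfies
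\[
L\le(1-\theta)L_{2\mu}+\theta L_\mu\le\max(m_{2\mu},m_\mu)-K\mu/4 .
\]
The first inequality is trivial when $L_{2\mu}<L_\mu$, and the second uses (\ref{eq:level}).

Take $\lambda=4\mu$, so that $K\mu/4=h\lambda$. Let $\B$ be whichever of $\B^{2\mu}$ and $\B^\mu$ has the larger second moment. It is $\lambda$-flat. The final residual is a contraction of the residual at level $2\mu$, so it is $\lambda$-flat too. This proves (\ref{eq:cert}), and the ranks are at most $3K=48h$.

For existence, we may assume $v>0$ and run the algorithm with $\zeta=0$. If it stops, its output is certified. If it does not, (\ref{eq:level}) gives pairs with ranks at most $K$ whose losses tend to zero. By compactness some such pair has zero loss. \qed

\section{Proof of Proposition \ref{prop:oracle}}

We first describe the residual of an assembled model.

\begin{lemma}\label{lem:blocks}
Assemble a first-order model from arbitrary pairs, and let $\W_b$ be the residual of the pair in view $b$. There are mutually orthogonal projections $\Lambda_b$ on the space of tensors, one for each view, with $\X-\widehat\cS=\sum_b\Lambda_b\X$. In view $b$, the map $\Lambda_b$ is a mode-wise contraction, and $\Lambda_b\X=\Lambda_b\W_b$.
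\end{lemma}

\begin{proof}
Expand $I=\bigotimes_j(P_j+P_j^\perp)$. Group the terms with at least two factors $P_j^\perp$ by the positions $d<f$ of the first two. Their sum $\Lambda_{(d,f)}$ applies $P_d^\perp$ and $P_f^\perp$ in modes $d$ and $f$, applies $P_j$ in every other mode $j<f$, and leaves the modes $j>f$ unchanged. The term with no factor $P_j^\perp$ belongs to the fit. From the term whose only such factor is in mode $d$, the fit leaves $\Lambda_d=P_d^\perp\otimes(P_{-d}-H_dH_d^\top)$.

It remains to check that $\Lambda_b$ annihilates the ranges of the two projections of view $b$. This is clear for those attached to a single mode, whose ranges lie in $\mathrm{span}(R_d)$. If $y$ is in the range of the second projection of view $d$, then $P_{-d}y\in\mathrm{span}(H_d)$. Hence $H_dH_d^\top y=H_dH_d^\top P_{-d}y=P_{-d}y$.
\end{proof}

Let $\mathbb V(\Pi_1,\Pi_2)=\{\cS:(\Pi_1^\perp,\Pi_2^\perp)\cS=0\}$, so that $L(\Pi_1,\Pi_2)=\mE\dist^2\{\Y,\mathbb V(\Pi_1,\Pi_2)\}$. This space consists of the sums of an array with mode-$1$ fibers in the range of $\Pi_1$ and an array with mode-$2$ fibers in the range of $\Pi_2$. A mode-wise map therefore sends it into a space of the same kind with no larger ranks.

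Let $k'=\rank\Pi_1+\rank\Pi_2$. Let $\cS$ be a random element of $\mathbb V(\Pi_1,\Pi_2)$, and let $\Lambda$ be a mode-wise contraction such that $\Lambda\Y$ is $\lambda$-flat. By (F2),
\begin{equation}\label{eq:weak}
\mE\|\Y-\cS\|^2\ge\mE\|\Lambda(\Y-\cS)\|^2\ge\mE\|\Lambda\Y\|^2-k'\lambda .
\end{equation}
Taking $\Lambda\Y=\B$ from (\ref{eq:cert}) gives
\begin{equation}\label{eq:dual}
L(\Pi_1,\Pi_2)\ge L(P_1,P_2)+(h-k')\lambda ,
\end{equation}
which proves (i).

For (ii), take any first-order model of size $(k,k)$, with fit $\cS^*$ and error $\Delta^*$. In every view this model lies in a space $\mathbb V(\Pi_1,\Pi_2)$ with both ranks at most $k$. Let $\lambda_b$ be the level of the certificate in view $b$. By (\ref{eq:dual}), $\lambda_b\le\Delta^*/(h-2k)\le2\Delta^*/h$. By Lemma~\ref{lem:blocks} and (F1), $\Lambda_b\X$ is $\lambda_b$-flat. So (\ref{eq:weak}) gives
\[
\Delta^*\ge\sum_b\mE\|\Lambda_b(\X-\cS^*)\|^2\ge\sum_b\big(\mE\|\Lambda_b\X\|^2-2k\lambda_b\big)\ge\mE\|\X-\widehat\cS\|^2-\frac{4Nk}{h}\Delta^* .
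\]
This proves (ii). If a view has loss at most $\zeta$ instead of a certificate, then $\mE\|\Lambda_b\X\|^2\le\zeta$, and we omit that view from the sum. \qed

\section{Flat Arrays Are Far from Low Rank}

A matrix $M$ is $\lambda$-flat if $\mE MM^\top\preceq\lambda I$ and $\mE M^\top M\preceq\lambda I$.

\begin{lemma}\label{lem:split}
Every $\lambda$-flat array can be written as $\B=\B'+\B''$, where $\B'$ and $\B''$ are linear functions of $\B$, $\|\B'\|^2+\|\B''\|^2=\|\B\|^2$, and the matrices $\B'_{(1)}$ and $\B''_{(2)}$ are $\lambda$-flat.
\end{lemma}

\begin{proof}
Let $c_j$ be an orthonormal eigenbasis of $\mE\,\B_{(1)}^\top\B_{(1)}$, with eigenvalues $\nu_j$, and regard each $c_j$ as a $p_2\times q$ matrix. Write $\B=\sum_jy_j\circ c_j$ with random $y_j\in\mR^{p_1}$. Then $\mE\langle y_i,y_j\rangle=\nu_j1\{i=j\}$, and so
\[
\rho_1(\B)=\sum_j\mE y_jy_j^\top,\qquad\rho_2(\B)=\sum_j\nu_jc_jc_j^\top .
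\]
Let $\mathcal J=\{j:\nu_j>\lambda\}$, $\B''=\sum_{j\in\mathcal J}y_j\circ c_j$ and $\B'=\B-\B''$. We have $\rho_1(\B')\preceq\rho_1(\B)$, and the eigenvalues of $\mE\,\B_{(1)}'^\top\B'_{(1)}$ are at most $\lambda$. So $\B'_{(1)}$ is $\lambda$-flat.

Next, $\rho_2(\B'')=\sum_{j\in\mathcal J}\nu_jc_jc_j^\top\preceq\lambda I$. This also implies $\sum_{j\in\mathcal J}c_jc_j^\top\preceq I$, so the block row $(c_j)_{j\in\mathcal J}$ has operator norm at most one. For a fixed $Z\in\mR^{p_1\times q}$, therefore,
\[
\mE\|\B''_{(2)}\vect Z\|^2=\mE\Big\|\sum_{j\in\mathcal J}c_jZ^\top y_j\Big\|^2\le\mE\sum_{j\in\mathcal J}\|Z^\top y_j\|^2\le\tr\{Z^\top\rho_1(\B)Z\}\le\lambda\|Z\|^2 .
\]
Hence $\B''_{(2)}$ is $\lambda$-flat.
\end{proof}

For $0<\eta\le1/2$, put $a(\eta)=3\kappa/\eta$ under Assumption~1. Under Assumption~2, put $a(\eta)=192\lceil\log_4(48/\eta)\rceil\le C\log(1/\eta)$.

\begin{lemma}\label{lem:flat}
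If $\B$ is $\lambda$-flat and satisfies Assumption~1 or~2, then
\[
\mE\gamma_r(\B)\le\eta\,\mE\|\B\|^2+a(\eta)\,r\lambda .
\]
\end{lemma}

\begin{proof}
We may assume $\lambda>0$. Let $s_r(M)$ be the sum of the $r$ largest squared singular values of $M$. In the notation of Lemma~\ref{lem:split}, the triangle inequality gives $\gamma_r(\B)\le2s_r(\B'_{(1)})+2s_r(\B''_{(2)})$. Both matrices inherit the assumption. It is therefore enough to show, for a $\lambda$-flat matrix $M$ with $m=\mE\|M\|^2$, that
\begin{equation}\label{eq:kyfan}
\mE s_r(M)\le\eta m/2+a(\eta)r\lambda/4 .
\end{equation}

\emph{Under Assumption~1.} Let $\Sigma$ be the second moment matrix of the stacked rows of $M$, and let $\Sigma_i$ be that of the $i$th row. The entry $(MM^\top)_{ij}$ is the quadratic form of $E_{ij}\otimes I$, where $E_{ij}$ is a matrix unit. Symmetrization does not increase the Frobenius norm, so
\[
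\var\{(MM^\top)_{ij}\}\le\kappa\|\Sigma^{1/2}(E_{ij}\otimes I)\Sigma^{1/2}\|^2=\kappa\tr(\Sigma_i\Sigma_j).
\]
Summing over $i,j$ gives $\mE\|MM^\top-\mE MM^\top\|^2\le\kappa\tr\{(\mE M^\top M)^2\}\le\kappa\lambda m$. Also $s_r(M)\le r\lambda+\sqrt r\,\|MM^\top-\mE MM^\top\|$. Hence
\[
\mE s_r(M)\le r\lambda+\sqrt{\kappa r\lambda m}\le\eta m/2+\{1+\kappa/(2\eta)\}r\lambda .
\]
Since $\kappa/\eta\ge4$, this implies (\ref{eq:kyfan}).

\emph{Under Assumption~2.} We use the upper noncommutative Khintchine inequality \citep[Section 3]{vH}: for symmetric matrices $A_i$, independent standard normal $g_i$ and an integer $k\ge1$,
\[
\mE\tr\Big(\sum_ig_iA_i\Big)^{2k}\le(2k-1)^k\tr\Big(\sum_iA_i^2\Big)^k .
\]
Apply it to the symmetric dilation of $M_0=M-\mE M$, which is also $\lambda$-flat. This gives $\mE\tr(M_0M_0^\top)^k\le(2k)^k\lambda^{k-1}m$. The mean $\bar M=\mE M$ satisfies $\tr(\bar M\bar M^\top)^k\le\lambda^{k-1}m$. By the triangle inequality for Schatten norms and $(\sqrt{2k}+1)^2\le6k$,
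\[
\mE\tr(MM^\top)^k\le(6k)^k\lambda^{k-1}m .
\]
For $t\ge0$ and $u>0$ we have $t\le u+t^k/u^{k-1}$. With $u=48k\lambda$ we obtain
\[
\mE s_r(M)\le48kr\lambda+6k\,8^{1-k}m\le48kr\lambda+24\cdot4^{-k}m .
\]
The choice $k=\lceil\log_4(48/\eta)\rceil$ gives (\ref{eq:kyfan}).
\end{proof}

\section{Proofs of Theorems \ref{thm:full} and \ref{thm:first} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Consider an $h$-certified pair in any view, with loss $L$ and with $\B,\lambda$ as in (\ref{eq:cert}). By (F3), Lemma~\ref{lem:flat} and (\ref{eq:cert}),
\begin{equation}\label{eq:main}
\tau_r\ge\mE\dist^2(\B,\mathbb M_r)\ge(1-\eta)\mE\|\B\|^2-a(\eta)r\lambda\ge(1-\eta)L+\{(1-\eta)h-a(\eta)r\}\lambda .
\end{equation}
Take $\eta=\eps/2$. The hypothesis gives $h\ge2a(\eta)r$, so the last term is nonnegative. Thus $L\le\tau_r/(1-\eps/2)\le(1+\eps)\tau_r$. For the last assertion, apply Proposition~\ref{prop:alg} in view $(d,f)$ and use no loadings in the other modes.
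\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
The size was computed in Section~\ref{sec:assemble}, and the lower bound is (\ref{eq:converse}).

Consider first a model $\mathbb S$ assembled from arbitrary pairs. Let $\cS$ have Tucker rank at most $r$. Then $\Lambda_b\cS\in\mathbb M_r$ in view $b$. By Lemma~\ref{lem:blocks} and (F3),
\[
\|\X-\cS\|^2\ge\sum_b\|\Lambda_b\X-\Lambda_b\cS\|^2\ge\sum_b\big\{\|\Lambda_b\X\|^2-\gamma_r(\Lambda_b\X)\big\}\ge\|\X-\widehat\cS\|^2-\sum_b\gamma_r(\W_b).
\]
Minimizing over $\cS$ and taking expectations gives
\begin{equation}\label{eq:sum}
\Delta(\mathbb S)\le\tau_r+\sum_b\mE\gamma_r(\W_b).
\end{equation}

Now let the pairs be $h$-certified, and put $\eta=\eps/(3N)$. The hypothesis gives $h\ge4a(\eta)r/\eta\ge4a(1/2)r$. So (\ref{eq:main}), used with $1/2$ in place of $\eta$, shows that $\mE\|\W_b\|^2\le2\tau_r$ and $\lambda_b\le4\tau_r/h$ in every view. Since $\W_b$ is $\lambda_b$-flat, Lemma~\ref{lem:flat} gives
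\[
\mE\gamma_r(\W_b)\le2\eta\tau_r+4a(\eta)r\tau_r/h\le3\eta\tau_r .
\]
Substituting in (\ref{eq:sum}) finishes the proof. A view with loss at most $\zeta$ contributes at most $\zeta$ to (\ref{eq:sum}), which gives the version with a tolerance.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Every fixed subspace has the same error for $\X$ and for $\mathcal G$. Apply (\ref{eq:converse}) and Theorem~\ref{thm:first}, with $\eps=1$, to $\mathcal G$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Let $p=rn$, let $u_1,\dots,u_p$ be the coordinate vectors of $\mR^p$, and put $\X=\sum_i\xi_i\,u_i\circ\cdots\circ u_i$. The $\xi_i$ are independent and identically distributed, with mean zero and variance one. A full model with $k=\sum_dk_d$ has error
\[
\sum_i\prod_d\big(1-\|P_du_i\|^2\big)\ge p-k .
\]
Split the indices into $r$ groups of size $n$ and keep the largest term of each group. This gives $\tau_r\le p-rm_n$, where $m_n=\mE\max_{i\le n}\xi_i^2$. An error of at most $(1+\eps)\tau_r$ therefore forces
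\[
k\ge r(m_n-\eps n).
\]

For standard normal $\xi_i$ we have $m_n\ge c_1\log n$ for a universal $c_1>0$. Taking $n=\lfloor1/\eps\rfloor$ proves the first claim.

For the second, let $\eps\le1/8$ and $n=\lfloor\kappa/(16\eps^2)\rfloor$, so that $n\ge\kappa/(32\eps^2)\ge\kappa$. Put $t=\sqrt{\kappa/n}$. Let $\xi_i$ be an independent random sign times $(1-t+tnb_i)^{1/2}$, where $b_i$ is Bernoulli with mean $1/n$. Then $\mE\xi_i^2=1$ and $\var(\xi_i^2)\le\kappa$. For symmetric $A$,
\[
\var(\xi^\top A\xi)=\sum_iA_{ii}^2\var(\xi_i^2)+2\sum_{i\ne j}A_{ij}^2\le\kappa\|A\|^2 ,
\]
so Assumption~1 holds. With probability at least $1/2$, some $b_i$ in a group equals one. Hence $m_n\ge\frac12\sqrt{\kappa n}$, while $\eps n\le\frac14\sqrt{\kappa n}$. It follows that $k\ge\frac r4\sqrt{\kappa n}\ge\kappa r/(23\eps)$. \qed

\section{Proof of Theorem \ref{thm:learn}}

The first lemma finds crude loadings for a matrix from two observations.

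\begin{lemma}\label{lem:stein}
Let $X_1,X_2$ be independent copies of a centered Gaussian matrix $X$, and put $Z=(X_1+\mathrm iX_2)/\sqrt2$. Let $P_1$ project onto the span of the real and imaginary parts of the leading $3r$ left singular vectors of $Z$. Define $P_2$ likewise from the right singular vectors. These projections have rank at most $6r$, and for $0<\beta<1$,
\[
\mathbb P\big\{L(P_1,P_2)\le12\,\tau_r(X)/\beta^2\big\}\ge1-2\beta .
\]
\end{lemma}

\begin{proof}
Fix $\tau>\tau_r(X)$ and put $\mu=\tau/(r\beta)$. Write $Z=\sum_az_aA_a$, with fixed real matrices $A_a$ and independent standard complex Gaussian $z_a$. Let $G=(\mu I+ZZ^*)^{-1}$ and $G'=(\mu I+Z^*Z)^{-1}$. The holomorphic derivative of $GZ$ is
\[
\partial_{z_a}(GZ)=GA_a(I-Z^*GZ)=\mu GA_aG' .
\]
Gaussian integration by parts, $\mE\,\bar z_af=\mE\,\partial_{z_a}f$, applied to $f=\tr(GZA_a^\top)$ and summed over $a$, gives
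\[
\mE\tr(GZZ^*)=\mE\,\Xi,\qquad \Xi=\mu\sum_a\tr(GA_aG'A_a^\top)\ge0 .
\]

Let $\sigma_j$ be the singular values of $Z$ and $t=\sum_{j>2r}\sigma_j^2$. Combining the truncated SVDs of $X_1$ and $X_2$ shows that $\mE t\le\tau$. Since $\tr(GZZ^*)\le2r+t/\mu$, we get $\mE\,\Xi\le3r$. Also $\sigma_{3r+1}^2\le t/r$. By Markov's inequality, with probability at least $1-2\beta$ both $\sigma_{3r+1}^2\le\mu$ and $\Xi\le3r/\beta$.

On this event $P_1^\perp\preceq2\mu G$ and $P_2^\perp\preceq2\mu G'$. Hence
\[
L(P_1,P_2)=\sum_a\tr(P_1^\perp A_aP_2^\perp A_a^\top)\le4\mu\,\Xi\le12\tau/\beta^2 .
\]
The projections do not depend on $\tau$, so we may let $\tau$ decrease to $\tau_r(X)$.
\end{proof}

The second lemma is deterministic. It turns information on two unfoldings into loadings for two modes.

\begin{lemma}\label{lem:two}
Let $\mathbb U\subset\mR^{p_2\times q}$ and $\mathbb U'\subset\mR^{p_1\times q}$ be subspaces of dimension at most $s$. Let $\mathbb T$ consist of the arrays $\Y$ with all slices $\Y_{i\cdot\cdot}$ in $\mathbb U$, and $\mathbb T'$ of those with all slices $\Y_{\cdot i\cdot}$ in $\mathbb U'$. There are projections $P_1,P_2$ of rank at most $2s$ such that every array satisfies
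\[
\|(P_1^\perp,P_2^\perp)\Y\|^2\le2\dist^2(\Y,\mathbb T)+2\dist^2(\Y,\mathbb T').
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} We find a symmetric contraction $G_2$ with $\rank(I-G_2)\le2s$ such that an orthonormal basis $c_j$ of $G_2\mathbb U$ satisfies $\sum_jc_jc_j^\top\preceq I/2$.

Let $b_i$ be a basis of $\mathbb U$, and let $\Gamma(Q)$ have entries $\tr(b_i^\top Qb_j)$. For $t>0$, minimize
\[
\log\det\{tI+\Gamma(Q)\}-\tfrac12\log\det Q\qquad\text{over }0\prec Q\preceq I .
\]
A minimizer $Q$ exists, because the objective tends to infinity as $Q$ becomes singular. The gradient of the first term at $Q$ is $\Psi=\sum_{i,j}[\{tI+\Gamma(Q)\}^{-1}]_{ij}\,b_ib_j^\top\succeq0$. By first-order optimality, $Q$ also minimizes the convex function $\tilde Q\mapsto\tr(\Psi\tilde Q)-\frac12\log\det\tilde Q$ on the same set. So $Q=w_{1/2}(\Psi)$ by (\ref{eq:descent}). Thus $Q^{1/2}\Psi Q^{1/2}\preceq I/2$, with equality on the range of $I-Q$. The trace of this matrix is $\tr[\{tI+\Gamma(Q)\}^{-1}\Gamma(Q)]\le s$. Hence $\rank(I-Q)\le2s$.

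Let $A_t$ have columns $\vect(Q^{1/2}b_i)$, and put $\Pi_t=A_t(tI+A_t^\top A_t)^{-1}A_t^\top$. Let $\tr_q$ be the linear map with $\tr_q\{\vect(b)\vect(b')^\top\}=bb'^\top$; it preserves positive semidefiniteness. Then $\tr_q\Pi_t=Q^{1/2}\Psi Q^{1/2}\preceq I/2$, and $(I-\Pi_t)A_t$ has operator norm at most $\sqrt t/2$. Let $t\to0$ along a sequence on which $Q^{1/2}\to G_2$ and $\Pi_t\to\Pi_0$. The matrix $\Pi_0\succeq0$ fixes $G_2\mathbb U$, so it dominates the projection onto that space. Therefore $\sum_jc_jc_j^\top\preceq\tr_q\Pi_0\preceq I/2$. The rank bound passes to the limit.

In the same way we obtain $G_1$ and an orthonormal basis $c_k'$ of $G_1\mathbb U'$.

\smallskip\noindent
\emph{Step 2.} Define $\widetilde{\mathbb T}$ and $\widetilde{\mathbb T}'$ from $G_2\mathbb U$ and $G_1\mathbb U'$ as $\mathbb T$ and $\mathbb T'$ were defined from $\mathbb U$ and $\mathbb U'$. Take $\cS\in\widetilde{\mathbb T}$ with coefficient vectors $y_j\in\mR^{p_1}$ in the basis $c_j$. Take $\cS'\in\widetilde{\mathbb T}'$ with coefficient vectors $z_k\in\mR^{p_2}$ in the basis $c'_k$. By Cauchy--Schwarz and Step 1,
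\[
\langle\cS,\cS'\rangle=\sum_{j,k}\langle c_j^\top z_k,\,c_k'^\top y_j\rangle\le\Big(\tfrac12\sum_k\|z_k\|^2\Big)^{1/2}\Big(\tfrac12\sum_j\|y_j\|^2\Big)^{1/2}=\tfrac12\|\cS\|\,\|\cS'\| .
\]
So the sum of the projections onto $\widetilde{\mathbb T}$ and $\widetilde{\mathbb T}'$ is at most $\frac32I$. For $\B=(G_1,G_2)\Y$ this gives
\[
\tfrac12\|\B\|^2\le\dist^2(\B,\widetilde{\mathbb T})+\dist^2(\B,\widetilde{\mathbb T}')\le\dist^2(\Y,\mathbb T)+\dist^2(\Y,\mathbb T').
\]
Let $P_d$ project onto the range of $I-G_d$. Then $(P_1^\perp,P_2^\perp)\Y=(P_1^\perp,P_2^\perp)\B$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
\emph{Stage 1.} Put $\beta=\delta/(4D)$ and $A=48/\beta^2$. Apply Lemma~\ref{lem:stein} to the unfoldings of $\X_1$ and $\X_2$ in each view $d$, and call the resulting pair $(P^{(d)}_1,P^{(d)}_2)$. With probability at least $1-\delta/2$, all $D$ losses are at most $A\tau_r/4$.

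For view $(d,f)$, put $\Y=\X\times_dP_1^{(d)\perp}\times_fP_1^{(f)\perp}$. Let $\mathbb U$ be the range of $P_2^{(d)}$ multiplied by $P_1^{(f)\perp}$ in mode $f$, and define $\mathbb U'$ symmetrically. Then $\dist(\Y,\mathbb T)$ and $\dist(\Y,\mathbb T')$ are at most the norms of the residuals in views $d$ and $f$. Apply Lemma~\ref{lem:two} with $s=6r$, and add the ranges of its two projections to those of $P_1^{(d)}$ and $P_1^{(f)}$. The conclusion of that lemma is a semialgebraic condition, so the projections can be chosen measurably.

Every view $b$ now has a pair with ranks at most $18r$. On the event above, its loss $v_b$ is at most $A\tau_r$. We condition on $\X_1,\X_2$ and on this event.

\smallskip\noindent
\emph{Stage 2.} Let $\Y_b$ be the residual of $\X$ in view $b$ after Stage 1. For $j=1,2$, let $\widehat\rho_j$ be the sample version of $\rho_j=\rho_j(\Y_b)$, computed from $\X_3,\dots,\X_T$. Enlarge the $j$th projection by the leading $K$ eigenvectors of $\widehat\rho_j$, omitting those with eigenvalue zero. Let $\W_b$ be the new residual, and let $\widehat{\mathbb S}$ be the assembled model. For $K\ge18r$ it has size $(2DK,2K)$.

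Since $\Y_b$ is centered Gaussian,
\[
\mE\|\widehat\rho_j-\rho_j\|^2\le\frac{\mE\|\Y_b\|^4}{T-2}\le\frac{3v_b^2}{T-2}.
\]
If $T-2\ge12NK^2/\delta$, then with probability at least $1-\delta/2$ we have $\|\widehat\rho_j-\rho_j\|\le v_b/K$ for all $b$ and $j$. The $(K+1)$th eigenvalue of $\rho_j$ is at most $v_b/K$. So that of $\widehat\rho_j$ is at most $2v_b/K$, and $\W_b$ is $(3v_b/K)$-flat.

Given the sample, $\W_b$ is Gaussian with $\mE\|\W_b\|^2\le v_b$. Put $\eta=\eps/(2NA)$. If $K\ge3a(\eta)r/\eta$, Lemma~\ref{lem:flat} gives
\[
\mE\gamma_r(\W_b)\le2\eta v_b\le\eps\tau_r/N .
\]
By (\ref{eq:sum}), $\Delta(\widehat{\mathbb S})\le(1+\eps)\tau_r$. All the conditions on $K$ and $T$ hold once $C'$ is large enough in terms of $D$ and $\delta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barthe(1998)]{Bar} Barthe, F. (1998). On a reverse form of the Brascamp--Lieb inequality. \emph{Inventiones Mathematicae} 134, 335--361.

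\bibitem[Cadilhac(2019)]{Cad} Cadilhac, L. (2019). Noncommutative Khintchine inequalities in interpolation spaces of $L_p$-spaces. \emph{Advances in Mathematics} 352, 265--296.

\bibitem[Chamberlain and Rothschild(1983)]{CR} Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51, 1281--1304.

\bibitem[Chen and Fan(2023)]{CF} Chen, E. Y. and J. Fan (2023). Statistical inference for high-dimensional matrix-variate factor models. \emph{Journal of the American Statistical Association} 118, 1038--1055.

\bibitem[Chen et~al.(2025)]{CHLX} Chen, E., Y. Han, J. Li, and K. Xu (2025). Modewise additive factor model for matrix time series. arXiv:2512.25025.

\bibitem[Chen et~al.(2022)]{CYZ} Chen, R., D. Yang, and C.-H. Zhang (2022). Factor models for high-dimensional tensor time series. \emph{Journal of the American Statistical Association} 117, 94--116.

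\bibitem[Flanders(1962)]{Fla} Flanders, H. (1962). On spaces of linear transformations with bounded rank. \emph{Journal of the London Mathematical Society} 37, 10--16.

\bibitem[Forni and Lippi(2001)]{FL} Forni, M. and M. Lippi (2001). The generalized dynamic factor model: representation theory. \emph{Econometric Theory} 17, 1113--1141.

\bibitem[Forster(2002)]{For} Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences} 65, 612--625.

\bibitem[Fortin and Reutenauer(2004)]{FR} Fortin, M. and C. Reutenauer (2004). Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'eminaire Lotharingien de Combinatoire} 52, B52f.

\bibitem[Franks et~al.(2022)]{FSG} Franks, C., T. Soma, and M. X. Goemans (2022). Shrunk subspaces via operator Sinkhorn iteration. arXiv:2207.08311.

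\bibitem[Gurvits(2004)]{Gur} Gurvits, L. (2004). Classical complexity and quantum entanglement. \emph{Journal of Computer and System Sciences} 69, 448--484.

\bibitem[Halko et~al.(2011)]{HMT} Halko, N., P.-G. Martinsson, and J. A. Tropp (2011). Finding structure with randomness. \emph{SIAM Review} 53, 217--288.

\bibitem[Hillar and Lim(2013)]{HL} Hillar, C. J. and L.-H. Lim (2013). Most tensor problems are NP-hard. \emph{Journal of the ACM} 60, Article 45.

\bibitem[Jain and Vazirani(2001)]{JV} Jain, K. and V. V. Vazirani (2001). Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{Journal of the ACM} 48, 274--296.

\bibitem[Lin et~al.(2023)]{LKH} Lin, T.-C., I. H. Kim, and M.-H. Hsieh (2023). A new operator extension of strong subadditivity of quantum entropy. \emph{Letters in Mathematical Physics} 113, 68.

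\bibitem[Liu et~al.(2026)]{LLC} Liu, K., C. Lam, and Z. Cen (2026). Multilevel main effects matrix factor model. arXiv:2610.18335.

\bibitem[Lust-Piquard and Pisier(1991)]{LPP} Lust-Piquard, F. and G. Pisier (1991). Non commutative Khintchine and Paley inequalities. \emph{Arkiv f\"or Matematik} 29, 241--260.

\bibitem[Nemhauser et~al.(1978)]{NWF} Nemhauser, G. L., L. A. Wolsey, and M. L. Fisher (1978). An analysis of approximations for maximizing submodular set functions, I. \emph{Mathematical Programming} 14, 265--294.

\bibitem[Pisier and Ricard(2017)]{PR} Pisier, G. and \'E. Ricard (2017). The non-commutative Khintchine inequalities for $0<p<1$. \emph{Journal of the Institute of Mathematics of Jussieu} 16, 1103--1123.

\bibitem[Tang et~al.(2023)]{TYZ} Tang, R., M. Yuan, and A. R. Zhang (2023). Mode-wise principal subspace pursuit and matrix spiked covariance model. arXiv:2307.00575.

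\bibitem[van Handel(2017)]{vH} van Handel, R. (2017). Structured random matrices. In \emph{Convexity and Concentration}, 107--156. Springer.

\bibitem[Wang et~al.(2019)]{WLC} Wang, D., X. Liu, and R. Chen (2019). Factor models for matrix-valued high-dimensional time series. \emph{Journal of Econometrics} 208, 231--248.

\bibitem[Yuan et~al.(2023)]{YGHHG} Yuan, C., Z. Gao, X. He, W. Huang, and J. Guo (2023). Two-way dynamic factor models for high-dimensional matrix-valued time series. \emph{Journal of the Royal Statistical Society, Series B} 85, 1517--1537.

\bibitem[Zhang et~al.(2022)]{ZLGYW} Zhang, X., C. C. Liu, J. Guo, K. C. Yuen, and A. H. Welsh (2022). Modeling and learning on high-dimensional matrix-variate sequences. arXiv:2209.14846.

\end{thebibliography}

\end{document}
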